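# When Is Simon's Majority Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simon's PAC learner runs empirical risk minimization (ERM) on the first third, the first two thirds, and the whole of the sample, and returns the majority vote. It loses a $\log\log$ factor in the worst case, while the majority of three ERMs trained on disjoint thirds is optimal. The loss has been attributed to the nesting of the training sets. We ask for which ERMs and which classes it actually occurs.

We first show that it never occurs for an ERM that ignores the order of its input. For an arbitrary ERM, shuffling the input of each call makes Simon's learner optimal at every confidence level. We then characterize the classes on which an order-dependent ERM can cause a loss. For every nontrivial VC class and every $k$, the worst-case error of Simon's learner with $2k-1$ voters is of order either $1/n$ or $\log^{(k)}(n)/n$. The slower rate occurs exactly when the class contains arbitrarily large *nested stars* of depth $k$. For $k=1$ this is Hanneke's characterization of ERM by the star number.

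## 1 Introduction

In realizable PAC learning, a learner receives $n$ independent points from an unknown distribution $P$ on $\mathcal X$. The points are labelled by an unknown member $f^\star$ of a class $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ of VC dimension $d$. The learner seeks a function $f$ with small error $\operatorname{err}_P(f)=P(f\ne f^\star)$.

An ERM returns a function $\widehat f_S\in\mathcal F$ that agrees with the labels of the sample $S$. With probability $1-\delta$, its error is $O((d\log(n/d)+\log(1/\delta))/n)$ [BEHW89], and some ERMs do no better [AO07]. The best possible guarantee for a general learner is
$$
\Theta\left(\frac{d+\log(1/\delta)}{n}\right).\tag{1}
$$
The lower bound is classical [BEHW89, EHKV89]. Hanneke [Han16a] gave the first matching algorithm, and others followed [Lar23, ACSZ23].

Hanneke's work built on an algorithm of Simon [Sim15]. Let $n=(2k-1)m$ and cut $S$ into blocks $S_1,\dots,S_{2k-1}$ of size $m$. Writing $S_{\le j}=(S_1,\dots,S_j)$, Simon's algorithm returns
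$$
\widehat g_k=\operatorname{Maj}\big(\widehat f_{S_{\le1}},\widehat f_{S_{\le2}},\dots,\widehat f_{S_{\le 2k-1}}\big).
$$
Let $\operatorname{Log}x=\log_2\max\{x,2\}$, and let $\operatorname{Log}^{(k)}$ be its $k$-fold iterate. Simon proved that, with probability $1-\delta$,
$$
\operatorname{err}_P(\widehat g_k)=O_k\left(\frac{d\operatorname{Log}^{(k)}(n/d)+\log(1/\delta)}{n}\right).\tag{2}
$$

Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [AHLZ24] showed that (2) is tight for three voters, that is, for $k=2$. They also showed that three ERMs trained on *disjoint* blocks are optimal in expectation. Rawal and Zhivotovskiy [RZ26] then proved that this disjoint version attains (1). Both papers trace the extra factor in (2) to the nesting of the training sets.

The counterexample in [AHLZ24] has two further ingredients. Its ERM treats the two halves of its input differently. Its class consists of unions of intervals, because Simon had shown that his algorithm is optimal on the usual hard class for a single ERM. We determine the role of each ingredient.

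### 1.1 For which ERMs?

Call an ERM *symmetric* if its output is unchanged when its input is permuted. Examples include returning the first consistent function in a fixed list, and minimizing a penalty over the consistent functions with a fixed tie-breaking order.

Say that a vote is *shuffled* if each call to the ERM receives its training points in an independent, uniformly random order. Shuffling does not change which points a voter sees, and it has no effect on a symmetric ERM.

**Theorem 1.1.** *For every class of VC dimension $d$, distribution, target, ERM and $\delta\in(0,1/2]$, Simon's shuffled algorithm with three voters has error*
$$
O\left(\frac{d+\log(1/\delta)}{n}\right)
$$
*with probability at least $1-\delta$. In particular, Simon's original algorithm with three voters is an optimal PAC learner for every symmetric ERM.*

So nesting alone costs nothing. The theorem is a case of a complete description of the good triples of training sets. For fixed $I_1,I_2,I_3\subseteq[n]$, let
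$$
\Delta=\min\big\{|I_a|,\ |I_a\triangle I_b| : a,b\in[3],\ a\ne b\big\}.
$$
This is the minimum Hamming distance among $\emptyset,I_1,I_2,I_3$.

**Theorem 1.2.** *Let $\widehat g$ be the shuffled majority of three ERMs trained on the points indexed by $I_1,I_2,I_3$.*

1. *Suppose $\Delta\ge1$. For every class of VC dimension $d$, distribution, target, ERM and $\delta\in(0,1/2]$, we have $\operatorname{err}_P(\widehat g)=O((d+\log(1/\delta))/\Delta)$ with probability at least $1-\delta$.*
2. *Let $\Delta'=\max\{\Delta,1\}$ and suppose $n\ge2^{12}\Delta'$. For the class of intervals there are a distribution, a target and a symmetric ERM such that $\operatorname{err}_P(\widehat g)\ge\log(n/\Delta')/(10n)$ with probability at least $3/4$.*

Thus a choice of three training sets is optimal for all symmetric ERMs if and only if $\Delta=\Omega(n)$.

### 1.2 For which classes?

We now allow arbitrary ERMs and do not shuffle. For one voter, the relevant parameter is the star number $\mathfrak s$ of Hanneke and Yang [HY15]. Hanneke [Han16b] showed that, for fixed $d$, the worst-case error of an ERM has order $\operatorname{Log}(\min\{\mathfrak s,n\})/n$. The star number does not settle the case of three voters, since it is infinite both for singletons and for intervals. We need a version with several levels.

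Let $\mathbb T(b_1,\dots,b_k)$ be the tree whose root is at level $0$ and whose nodes at level $j-1$ have $b_j$ children each. Write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$.

**Definition 1.3.** A *nested star* of depth $k$ and shape $(b_1,\dots,b_k)$ in $\mathcal F$ consists of a center $f_0\in\mathcal F$, a point $x_v$ for each leaf $v$ of $\mathbb T(b_1,\dots,b_k)$, and a function $f_u\in\mathcal F$ for each non-root node $u$, such that
$$
f_u(x_v)\ne f_0(x_v)\iff u\preceq v .
$$
Put $\operatorname{tw}_0(\lambda)=\lambda$ and $\operatorname{tw}_j(\lambda)=2^{\operatorname{tw}_{j-1}(\lambda)}$. Let $\sigma_k=\sigma_k(\mathcal F)$ be the supremum of the integers $\lambda\ge1$ for which $\mathcal F$ contains a nested star of shape
$$
(\operatorname{tw}_k(\lambda),\dots,\operatorname{tw}_1(\lambda)).
$$
If there is no such integer, let $\sigma_k=0$.

A nested star of depth one is an ordinary star, so $\sigma_1=\lfloor\log\mathfrak s\rfloor$. The pattern resembles the tree property in model theory [She78].

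**Theorem 1.4.** *Let $\mathcal F$ have VC dimension $d$, let $k\ge1$, and let $n=(2k-1)m$.*

1. *For every distribution, target, ERM and $\delta\in(0,1/2]$, with probability at least $1-\delta$,*
$$
\operatorname{err}_P(\widehat g_k)=O_k\left(\frac{d\min\{\sigma_k+1,\ \operatorname{Log}^{(k)}(n/d)\}+\log(1/\delta)}{n}\right).
$$
2. *Let $\lambda=\min\{\sigma_k,\lfloor\operatorname{Log}^{(k)}m\rfloor\}$ and suppose $\lambda\ge12$. There are a distribution, a target and an ERM for $\mathcal F$ such that $\operatorname{err}_P(\widehat g_k)\ge\lambda/(10m)$ with probability at least $3/4$.*

For fixed $d$ and $k$, this determines the worst-case error on every class up to constant factors. A factor of $d$ remains between the bounds, as it does for one voter in [Han16b].

Define the *star depth* by $D(\mathcal F)=\sup\{k:\sigma_k(\mathcal F)=\infty\}$, with $\sup\emptyset=0$.

**Corollary 1.5.** *Let $\mathcal F$ be a VC class with at least three functions, and let $k\ge1$. With constants depending only on $\mathcal F$ and $k$,*
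$$
\sup_{P,\,f^\star,\,\mathrm{ERM}}\mathbb E\operatorname{err}_P(\widehat g_k)=
\begin{cases}
\Theta(1/n)&\text{if }k>D(\mathcal F),\\[2pt]
\Theta\big(\operatorname{Log}^{(k)}(n)/n\big)&\text{if }k\le D(\mathcal F).
\end{cases}
$$

Hence Simon's algorithm needs exactly $2D(\mathcal F)+1$ voters to reach the rate $1/n$ with every ERM, and no intermediate rates occur. Every depth is attained by a familiar class.

**Proposition 1.6.**

1. *The subsets of size at most $d$ of an infinite set have $D=1$.*
2. *The indicators of affine hyperplanes in $\mathbb R^r$ have $D=r$.*
3. *Intervals in $\mathbb R$ and halfplanes in $\mathbb R^2$ have $D=\infty$.*
4. *A class of finite Littlestone dimension $L$ has $D<2^{L+1}$.*

The first item explains Simon's positive example, up to the dependence on $d$. The third shows that the dependence on $n$ in (2) is tight for every $k$, already for a single interval. By the fourth, a fixed number of voters suffices for any class with a finite online mistake bound [Lit88].

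### 1.3 Notation

We write $\log$ for $\log_2$, assume $1\le d<\infty$, and make the customary measurability assumptions. An ERM is a deterministic function of its ordered, labelled input.

Given a target $f^\star$, let $\mathcal A=\{\{f\ne f^\star\}:f\in\mathcal F\}$ be the family of error sets. It has VC dimension $d$. For a sequence $T$ of points, $A(T)\in\mathcal A$ is the error set of $\widehat f_T$. It contains no point of $T$.

For a random variable $Y$, let $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. The symbols $O_k$ and $\lesssim$ hide factors depending only on $k$.

## 2 Shuffling makes Simon's algorithm optimal

This section proves Theorem 1.1 and the first part of Theorem 1.2. For $I\subseteq[n]$, let $A_I$ be the error set obtained by giving $(X_i)_{i\in I}$ to the ERM in a fresh random order. Both results follow from a bound for two voters.

**Lemma 2.1.** *There is a universal constant $c$ such that, whenever $|I|,|J|,|I\triangle J|\ge\Delta\ge1$ and $q\ge1$ is an integer,*
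$$
\|P(A_I\cap A_J)\|_q\le c\,\frac{d+q}{\Delta}.
$$

*Proof of Theorem 1.1 and Theorem 1.2(1).* The majority is wrong only where two voters are wrong. Lemma 2.1 therefore gives $\|\operatorname{err}_P(\widehat g)\|_q\le3c(d+q)/\Delta$. Take $q=\lceil\ln(1/\delta)\rceil$. By Markov's inequality, the error exceeds $e$ times this bound with probability at most $e^{-q}\le\delta$. Simon's training sets have $\Delta=n/3$. ∎

We will use the following result for disjoint samples. Its case $q=1$ is due to [AHLZ24].

**Lemma 2.2** ([RZ26, Proposition 2.2]). *Let $B:\mathcal X^r\to\mathcal A$ be a map such that $B(T)$ contains no point of $T$. For independent $T,T'\sim P^r$ and every integer $q\ge1$,*
$$
\|P(B(T)\cap B(T'))\|_q\le c_0\frac{d+q}{r},\qquad c_0=62400.
$$

To reach this setting, we combine the double counting of [AHLZ24, RZ26] with Cauchy–Schwarz. Suppose that random sets $A$ and $B$ are independent given a random variable $G$. Let $A'$ and $B'$ be conditionally independent copies of them given $G$. Then
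$$
\|P(A\cap B)\|_q^2\le\|P(A\cap A')\|_q\,\|P(B\cap B')\|_q.\tag{3}
$$
Indeed, for $x\in\mathcal X^q$ put $a(x)=\Pr[x_1,\dots,x_q\in A\mid G]$, and define $b(x)$ likewise. The $q$-th powers of the three norms are
$$
\mathbb E\int ab\,dP^q,\qquad \mathbb E\int a^2\,dP^q,\qquad \mathbb E\int b^2\,dP^q,
$$
so (3) is the Cauchy–Schwarz inequality.

**Lemma 2.3.** *Let $T_1,T_2$ list, in fixed orders, the points of an i.i.d. sample indexed by fixed sets $I,J$. If $|I\setminus J|,|J\setminus I|\ge r>0$, then*
$$
\|P(A(T_1)\cap A(T_2))\|_q\le c_0(d+q)/r.
$$

*Proof.* Choose $\lceil r\rceil$ indices from each of $I\setminus J$ and $J\setminus I$, and let $G$ consist of all other sample points. Given $G$, each error set is a function of its own $\lceil r\rceil$ chosen points and avoids them. Apply (3), and bound both factors by Lemma 2.2 conditionally on $G$. ∎

Lemma 2.3 says nothing when $I\subset J$. In that case we use random swaps, as in classical symmetrization [VC71]. The larger voter cannot detect the swaps, and two independently swapped copies of the smaller training set each contain many points that the other lacks.

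*Proof of Lemma 2.1.* The claim is trivial for $\Delta<4$. Otherwise let $r=\lfloor\Delta/4\rfloor\ge\Delta/8$. Exchanging $I$ and $J$ if necessary, assume $|J\setminus I|\ge2r$. If $|I\setminus J|\ge r$, condition on the orders and apply Lemma 2.3.

In the remaining case $|I\cap J|\ge r$. Choose distinct indices
$$
i_1,\dots,i_r\in I\cap J,\qquad j_1,\dots,j_r\in J\setminus I,
$$
and a set $F$ of $r$ further indices in $J\setminus I$. Draw $\xi$ uniformly from $\{0,1\}^r$, independently of everything else. Let $I(\xi)$ be obtained from $I$ by replacing $i_t$ with $j_t$ whenever $\xi_t=1$.

For each value of $\xi$, the corresponding transpositions map $I$ to $I(\xi)$ and map $J$ to itself. The sample is exchangeable and both calls are shuffled. Hence
$$
(A,B):=(A_{I(\xi)},A_J)
$$
has the same distribution as $(A_I,A_J)$.

Let $G=(X_i)_{i\notin F}$. Given $G$, the set $A$ depends only on $\xi$ and its own shuffle. The set $B$ depends only on $(X_i)_{i\in F}$ and its own shuffle. They are conditionally independent, so (3) applies.

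A conditional copy $B'$ is obtained by redrawing the points indexed by $F$ and the shuffle. Conditioning on the orders, Lemma 2.3 gives
$$
\|P(B\cap B')\|_q\le c_0(d+q)/r.
$$

A conditional copy $A'$ is obtained by drawing a new vector $\xi'$ and a new shuffle. We have
$$
|I(\xi)\setminus I(\xi')|=|I(\xi')\setminus I(\xi)|=Z,\qquad Z\sim\operatorname{Bin}(r,1/2).
$$
Hoeffding's inequality gives $\Pr[Z<r/4]\le e^{-r/8}\le(8q/r)^q$. When $Z\ge r/4$, apply Lemma 2.3 conditionally on $\xi$, $\xi'$ and the orders. This yields
$$
\mathbb E\big[P(A\cap A')^q\big]\le\left(\frac{4c_0(d+q)}{r}\right)^q+\left(\frac{8q}{r}\right)^q.
$$
Both factors on the right of (3) are thus $O((d+q)/\Delta)$. ∎

## 3 Lower bounds

Both lower bounds rest on a standard coupon-collector estimate.

**Lemma 3.1.** *Let $M\ge1$ be an integer, and consider $2^M$ disjoint sets of probability $M/(4m)$ each. A sample of $m$ independent points misses at least one of them with probability at least $1-2^{-M/2}$.*

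*Proof.* Put $p=M/(4m)$, which is at most $1/2$. Each set is missed with probability $(1-p)^m\ge4^{-pm}=2^{-M/2}$. So the number $Z$ of missed sets has $\mathbb EZ\ge2^{M/2}$. Since $(1-2p)^m\le(1-p)^{2m}$, we have $\operatorname{Var}Z\le\mathbb EZ$. Chebyshev's inequality gives $\Pr[Z=0]\le1/\mathbb EZ$. ∎

*Proof of Theorem 1.2(2).* Let $\mu=\lfloor\frac12\log(n/\Delta')\rfloor\ge6$ and $U=\{1,\dots,2^\mu\}$. Give each point of $U$ mass $\mu/(4n)$, and put the remaining mass at $0$. Since $2\mu2^\mu\le4^\mu\le n/\Delta'$, we have $P(U)\le1/(8\Delta')$. The target is the empty interval.

On an input with only negative labels, the ERM returns $[1,2^\mu]$ if this is consistent. Otherwise it returns the smallest unseen point of $U$ as a one-point interval, or the empty interval if there is none. On other inputs it returns the smallest consistent interval. This ERM is symmetric.

There are $a\ne b$ such that $I_a$ or $I_a\triangle I_b$ has size $\Delta$. With probability at least $7/8$, no sample point indexed by this set lies in $U$. By Lemma 3.1, with probability at least $7/8$ the whole sample misses a point of $U$, in which case every voter errs somewhere on $U$.

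When both events occur, either voter $a$ errs on all of $U$, or voters $a$ and $b$ return the same function. The majority then has error at least $\mu/(4n)\ge\log(n/\Delta')/(10n)$. ∎

The next construction extends the two-level example of [AHLZ24] to any depth and any class.

*Proof of Theorem 1.4(2).* Take a nested star of shape $(b_1,\dots,b_k)$ with $b_j=\operatorname{tw}_{k-j+1}(\lambda)$, and use its center as the target. Its points are distinct, since for a leaf $v$ the function $f_v$ differs from the center only at $x_v$ among them. Define
$$
M_k=\mu=\lfloor\lambda/2\rfloor\ge6,\qquad M_{j-1}=M_j2^{M_j}.
$$
The inequality $2M2^M\le2^{2M}$ for positive integers $M$ gives, by downward induction, $2M_j\le\operatorname{tw}_{k-j}(\lambda)$. In particular, $2^{M_j}<b_j$ for $j\ge1$, and $M_0\le m$.

Starting from the root, keep $2^{M_j}$ children of each kept node at level $j-1$. Give the point of each kept leaf mass $\mu/(4m)$. Put the remaining mass on a point below a discarded child of the root.

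For a kept node $u$ at level $j\ge1$, let $V_u$ be the set of points of the kept leaves below it. Then $P(V_u)=M_j/(4m)$, and on the support of $P$ the function $f_u$ errs exactly on $V_u$.

We now define the ERM on inputs $(S_1,\dots,S_j)$ with $j\le k$ that lie in the support of $P$ and are labelled by the target. It starts at the root $u_0$. For $t=1,\dots,j$, it moves to the first kept child $u_t$ of $u_{t-1}$ for which $S_t$ misses $V_{u_t}$. If all these moves are possible, it returns $f_{u_j}$. This is consistent because $V_{u_j}\subseteq V_{u_t}$ for $t\le j$. In every other case it returns any consistent function.

The block $S_t$ is independent of the first $t-1$ moves. By Lemma 3.1 and the inequality $M_{t-1}\ge M_t+2$, the walk fails to reach a leaf with probability at most
$$
\sum_{t=1}^k2^{-M_t/2}\le2\cdot2^{-\mu/2}\le\frac14.
$$
If it reaches a leaf $u_k$, the first $k$ voters all err at $x_{u_k}$. They form a majority, so the error is at least $\mu/(4m)\ge\lambda/(10m)$. ∎

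## 4 An upper bound for classes without large nested stars

It remains to show that a large error forces a large nested star. We prove this for the common error region of $k$ voters.

**Lemma 4.1.** *Let $T_1,\dots,T_k$ be independent i.i.d. samples from $P$, each of size at least $m$. For each $j$, let $A_j\in\mathcal A$ be a function of $T_{\le j}=(T_1,\dots,T_j)$ that contains no point of $T_j$. Suppose $\sigma_k<\infty$ and $\delta\in(0,1/2]$. Then, with probability at least $1-\delta$,*
$$
P(A_1\cap\dots\cap A_k)\lesssim\frac{d(\sigma_k+1)+\log(1/\delta)}{m}.
$$

*Proof of Theorem 1.4(1).* The bound with $\operatorname{Log}^{(k)}(n/d)$ is (2). For the other bound, assume $\sigma_k<\infty$. If the majority errs at a point, then some $k$ voters $t_1<\dots<t_k$ err there.

Put $t_0=0$, let $T_j$ consist of the blocks $t_{j-1}+1,\dots,t_j$, and let $A_j=A(S_{\le t_j})$. Apply Lemma 4.1 with failure probability $4^{-k}\delta$. Summing over the at most $4^k$ choices of voters gives the claim. ∎

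Here is the idea behind Lemma 4.1. We condition on the common error being large, and run the conditioned process along the branches of a tree, redrawing all later samples at each fork. At each leaf we pick a point on which all the voters of that branch err. These points form a nested star unless voters on other branches also err on them.

Such collisions are likely only at points whose conditional error probability was already large at an earlier stage. We call these points heavy, and show that they account for little of the common error. Sorting points by their error probability comes from [AHLZ24], and the first step in the proof of Lemma 4.3 parallels [RZ26, Lemma 3.1].

Write $\nu(R)=mP(R)/d$. We need the following form of uniform convergence, which underlies [Sim15]. Appendix A contains a proof.

**Lemma 4.2.** *There is a universal constant $c_1$ with the following property. For a fixed set $R$ and $t\ge1$, with probability at least $1-2^{-t}$ over a sample of size at least $m$, every $A\in\mathcal A$ that avoids the sample satisfies*
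$$
\nu(A\cap R)\le c_1\big(\operatorname{Log}\nu(R)+t/d\big).
$$

For the rest of the section, put
$$
W=\bigcap_{j=1}^kA_j,\qquad \lambda=\sigma_k+1,\qquad b_j=\operatorname{tw}_{k-j+1}(\lambda),\qquad \ell=1+\frac{\log(1/\delta)}d,\qquad \gamma=\frac{2^{-k}}{3k^2}.
$$
For $0\le i<k$, let $N_i$ be the number of proper descendants of a level-$i$ node in $\mathbb T(2b_1,\dots,2b_k)$, and let $\tau_i=\gamma/N_i$. Since $N_i\le k(2b_{i+1})^k$,
$$
\log(1/\tau_i)\lesssim\operatorname{tw}_{k-i-1}(\lambda).\tag{4}
$$

Let $E$ be any event determined by $T_{\le k}$ with $\Pr[E]\ge\delta$. Put
$$
Q=\Pr[\,\cdot\mid E],\qquad e_i=\Pr[E\mid T_{\le i}].
$$
When $e_i>0$, the conditional law of $Q$ given $T_{\le i}$ is $Q_i=\Pr[\,\cdot\cap E\mid T_{\le i}]/e_i$. For $0\le i<j\le k$, define the sets of heavy points
$$
H_{ij}=\{x:Q_i[x\in A_j]>\tau_i\},\qquad H_i=\bigcup_{j>i}H_{ij},\qquad H=\bigcup_{i<k}H_i .
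$$
If $e_i=0$, take $H_{ij}=\emptyset$. The sets $H_{ij}$ and $H_i$ are determined by $T_{\le i}$.

**Lemma 4.3.** *There is a constant $K$, depending only on $k$, such that for every such event $E$,*
$$
Q\big[\nu(W\cap H)>K(\lambda+\ell)\big]\le2k^2\gamma.
$$

**Lemma 4.4.** *If $Q[P(W\setminus H)=0]\le2k^2\gamma$, then $\mathcal F$ contains a nested star of shape $(b_1,\dots,b_k)$.*

*Proof of Lemma 4.1.* Let $E=\{\nu(W)>K(\lambda+\ell)\}$, and suppose $\Pr[E]\ge\delta$. On $E$, the equality $P(W\setminus H)=0$ implies $\nu(W\cap H)>K(\lambda+\ell)$. Lemmas 4.3 and 4.4 therefore give a nested star of shape $(b_1,\dots,b_k)$, contradicting $\lambda>\sigma_k$. Hence $\Pr[E]<\delta$, which is the required bound. ∎

We first prove the bound on the heavy points.

*Proof of Lemma 4.3.* For each $i<k$,
$$
Q[e_i<\gamma\delta]=\frac{\mathbb E\big[e_i\mathbf 1\{e_i<\gamma\delta\}\big]}{\Pr[E]}\le\gamma.\tag{5}
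$$
Fix a value of $T_{\le i}$ with $e_i\ge\gamma\delta$, and fix $j>i$. Under the original law, $T_j$ is independent of $T_{\le i}$. Apply Lemma 4.2 to $T_j$, with $R=H_{ij}$ and $t=\log(1/(\gamma\delta))+s$. Dividing its failure probability by $e_i$ gives, for every $s\ge0$,
$$
Q_i\left[\nu(A_j\cap H_{ij})>c_1\left(\operatorname{Log}\nu(H_{ij})+\frac{\log(1/(\gamma\delta))+s}{d}\right)\right]\le2^{-s}.
$$
Integrate this tail bound. By Fubini's theorem and the definition of $H_{ij}$,
$$
\tau_i\,\nu(H_{ij})\le\mathbb E_{Q_i}\nu(A_j\cap H_{ij})\lesssim\operatorname{Log}\nu(H_{ij})+\ell.
$$
For $y\ge1$ we have $\operatorname{Log}y+\ell\le3\ell\sqrt y$. Consequently $\nu(H_{ij})\lesssim(\ell/\tau_i)^2$. Summing over $j$ and using (4), we obtain
$$
\operatorname{Log}\nu(H_i)\lesssim\operatorname{tw}_{k-i-1}(\lambda)+\ell\qquad\text{whenever }e_i\ge\gamma\delta.\tag{6}
$$

Each later voter now takes one logarithm of this mass, as in Simon's argument. Set $R_{ii}=H_i$ and $R_{ij}=R_{i,j-1}\cap A_j$ for $j>i$. The set $R_{i,j-1}$ is determined by $T_{\le j-1}$. Lemma 4.2 with $t=\log(1/(\gamma\delta))$ gives
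$$
\nu(R_{ij})\lesssim\operatorname{Log}\nu(R_{i,j-1})+\ell\tag{7}
$$
outside an event of probability at most $\gamma\delta$. That event has $Q$-probability at most $\gamma$.

There are $k+k(k+1)/2\le2k^2$ exceptional events in (5) and (7). Outside their union, (6) and (7) give
$$
\nu(R_{ij})\lesssim\operatorname{tw}_{k-j}(\lambda)+\ell\qquad(i<j\le k)
$$
by induction on $j$. The induction uses $\operatorname{Log}(C(y+\ell))\lesssim\operatorname{Log}y+\ell$ for $C$ depending only on $k$. Finally, $W\cap H\subseteq\bigcup_{i<k}R_{ik}$, so $\nu(W\cap H)\lesssim\lambda+\ell$. ∎

We finish by building the nested star.

*Proof of Lemma 4.4.* Attach samples to the non-root nodes of $\mathbb T(2b_1,\dots,2b_k)$, from the top down. A node at level $j$ receives a draw from the $Q$-conditional law of $T_j$ given the samples at its ancestors. Different nodes use independent randomness. The samples along each root-to-leaf path then have joint law $Q$.

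For a node $u$ at level $j$, let $A_u$ be $A_j$ evaluated on the path to $u$. For a leaf $v$, let $W_v$ and $H_v$ be $W$ and $H$ evaluated on the path to $v$. If $P(W_v\setminus H_v)>0$, use fresh randomness to draw $x_v$ from $P$ conditioned on this set. Then $x_v\in A_u$ for all non-root $u\preceq v$.

Call a leaf $v$ *good* if $x_v$ is defined and $x_v\notin A_u$ for every $u\not\preceq v$. By assumption, $x_v$ is undefined with probability at most $2k^2\gamma$.

Condition on the path to $v$ and on a defined point $x_v$. Let $u\not\preceq v$ be at level $j$, and let $i<j$ be the level of the last common ancestor of $u$ and $v$. The conditional law of $A_u$ is the law of $A_j$ under $Q_i$, evaluated on their $i$ shared samples. Since $x_v$ is not in the corresponding set $H_{ij}$, it belongs to $A_u$ with probability at most $\tau_i$. At most $N_i$ nodes $u$ give the same $i$. Therefore
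$$
\Pr[v\text{ is not good}]\le2k^2\gamma+\sum_{i<k}N_i\tau_i\le3k^2\gamma=2^{-k}.
$$

Choose an outcome in which at most a $2^{-k}$ fraction of the leaves are not good. Working upward, call an internal node good if at least half of its children are good. By induction, if a node of height $h\ge1$ is not good, then more than a $2^{-h}$ fraction of the leaves below it are not good. So the root is good.

Starting at the root, keep $b_j$ good children of each kept node at level $j-1$. In the resulting tree, $x_v\in A_u$ if and only if $u\preceq v$. The functions with error sets $A_u$ form the required nested star, with center $f^\star$. ∎

## References

[ACSZ23] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

[AHLZ24] I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen and N. Zhivotovskiy. Majority-of-Three: The simplest optimal learner? *COLT*, 2024. arXiv:2403.08831.

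[AO07] P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning* 66, 2007.

[BEHW89] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM* 36, 1989.

[EHKV89] A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation* 82, 1989.

[Han16a] S. Hanneke. The optimal sample complexity of PAC learning. *JMLR* 17, 2016.

[Han16b] S. Hanneke. Refined error bounds for several learning algorithms. *JMLR* 17, 2016.

[HY15] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR* 16, 2015.

[Lar23] K. G. Larsen. Bagging is an optimal PAC learner. *COLT*, 2023.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2, 1988.

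[RZ26] D. Rawal and N. Zhivotovskiy. Majority-of-Three is optimal. arXiv:2606.13614, 2026.

[She78] S. Shelah. *Classification Theory and the Number of Non-Isomorphic Models*. North-Holland, 1978.

[Sim15] H. U. Simon. An almost optimal PAC algorithm. *COLT*, 2015.

[VC71] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications* 16, 1971.

## A Omitted proof from Section 4

*Proof of Lemma 4.2.* We use the following bound of [BEHW89]. For $N$ independent points from a distribution $P'$, with probability at least $1-\eta$, every $A\in\mathcal A$ that avoids them satisfies
$$
P'(A)\le\frac2N\big(d\operatorname{Log}(2eN/d)+\log(2/\eta)\big).
$$
If $mP(R)\le8(t+1)$, then $\nu(A\cap R)\le16t/d$ and we are done.

Otherwise, a Chernoff bound shows that at least $N=\lceil mP(R)/2\rceil$ sample points fall in $R$, except with probability at most $e^{-mP(R)/8}\le2^{-t-1}$. Conditionally on this event, the first $N$ of them are independent draws from $P'=P(\,\cdot\mid R)$. Apply the bound above with $\eta=2^{-t-1}$ and multiply by $P(R)$. Since $mP(R)/2\le N\le mP(R)$, we get
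$$
P(A\cap R)\le\frac4m\big(d\operatorname{Log}(2e\,\nu(R))+t+2\big),
$$
which implies the claim. ∎

## B Omitted proofs from Section 1

Deleting subtrees preserves the defining property of a nested star. Hence $\sigma_k=\infty$ if and only if $\mathcal F$ contains nested stars of depth $k$ and shape $(b,\dots,b)$ for every $b$. The subtree below a child of the root gives a nested star of depth one less. It follows that $\sigma_k=\infty$ exactly when $k\le D(\mathcal F)$.

### B.1 Proof of Corollary 1.5

Integrating the tail bound in Theorem 1.4(1) gives both upper bounds. When $\sigma_k=\infty$, Theorem 1.4(2) gives the matching lower bound for all large $n$.

The lower bound $\Omega(1/n)$ holds for every learner. Among three distinct functions, two agree at some point and differ at another. Give the latter point mass $1/(2n)$ and the former the remaining mass. With probability at least $1/2$, the sample does not distinguish the two targets. For one of them, the expected error is then at least $1/(8n)$. ∎

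### B.2 Proof of Proposition 1.6

*Item 1.* The empty set and the singletons give arbitrarily large stars. Two functions of the class differ on at most $2d$ points, so every nested star of depth two has $b_2\le2d$.

*Item 2.* Identify the leaves of the depth-$r$ tree $\mathbb T(b,\dots,b)$ with the points of the grid $[b]^r$. Use $\{x_1=0\}$ as the center, and assign to the node $(i_1,\dots,i_j)$ the hyperplane
$$
\sum_{t\le j}b^t(x_t-i_t)=0.
$$
Since $|x_t-i_t|<b$, a grid point lies on this hyperplane exactly when $x_t=i_t$ for all $t\le j$. Thus $D\ge r$.

Conversely, take a nested star of depth $k$ in which every internal node has $2(r+1)$ children. Color each leaf according to whether its point lies on the center hyperplane. Working upward, give each internal node a color shared by at least half of its children. This yields a monochromatic nested star in which every internal node has $r+1$ children.

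Suppose its points all lie on the center hyperplane. The hyperplane of a leaf $v$ then contains every one of these points except $x_v$, so the points are affinely independent. This is impossible for $r+1$ or more points of a hyperplane.

So none of the points lies on the center, and the hyperplane of each node contains exactly the points below that node. Along a path from level $1$ to a leaf, the affine hulls of these point sets strictly decrease. Their dimensions lie in $\{0,\dots,r-1\}$, so $k\le r$.

*Item 3.* Place the leaves of any tree on the line in lexicographic order. The leaves below a node are consecutive, so an interval picks them out. If the points are placed in the same order on a parabola, a halfplane does so. In both cases, choose a center that contains none of the points.

*Item 4.* In a nested star of depth $k$ and shape $(2,\dots,2)$, follow a path $u_1,\dots,u_k$ from level $1$ to a leaf. For $j<k$, choose a point $y_j$ below $u_j$ but not below $u_{j+1}$, and let $y_k=x_{u_k}$. Then $f_{u_i}(y_j)\ne f_0(y_j)$ exactly when $i\le j$.

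After flipping labels according to $f_0$, these functions and the center give all $k+1$ thresholds on $y_1,\dots,y_k$. Binary search gives a Littlestone tree of depth $\lfloor\log(k+1)\rfloor$. Hence $k<2^{L+1}$. ∎
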